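# From Poisson Sampling to Shuffling: The Sharp Per-Record Leakage of DP-SGD with Fixed-Size Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a reconstruction bound proved for Poisson-subsampled DP-SGD remain valid when the batches are produced by shuffling? The corresponding statement for $(\varepsilon,\delta)$ is false. We show that it is true, to first order, for the per-record conditional mutual information on which the bounds of Bourne and Allison rest. With noise multiplier $\sigma$, batch size $b$ and $T$ steps per epoch, the largest leakage of a reshuffled epoch, over all models and i.i.d. sources, is $(1+o(1))(e^{1/\sigma^2}-1)/(2T)$ nats as $b,T\to\infty$. This is the value of the Poisson accountant, including its constant. The bound is uniform in the dimension and the number of epochs, and it allows adaptive gradients and an adversary who knows all other records. For dependent data it holds on average over records. For independently drawn fixed-size batches we obtain the same constant at every batch size, from a sharp bound on the $\chi^2$-information of the Gaussian channel. The conclusion fails if one permutation is reused, and it can fail for an individual record when the records are not identically distributed.

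## 1 Introduction

Bourne and Allison (2026) bound reconstruction error through one property of training: the information $\gamma$ that the trajectory carries about a record when all other records are known. Their accountant for $\gamma$ assumes Poisson subsampling. Many implementations of DP-SGD instead shuffle the data and cut it into batches of equal size.

For differential privacy this substitution is costly. When batch sizes are fixed, the other records can reveal which batch contains the target (Chua et al., 2024). The same effect inflates $\gamma$. Against a fixed, unfavourable background, one record can leak about 8 times the Poisson value at $\sigma=1$ and 34 times at $\sigma=0.8$ (Proposition 6.1). No argument that treats the other records as arbitrary can therefore recover the Poisson accountant.

In the reconstruction setting, however, the target and the other records come from the same source. The adversary knows the background but does not choose it. We ask whether this removes the cost of shuffling, and find that it does.

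**Our contributions are as follows.**

**The sharp constant for reshuffling.** For every adaptive model, the average per-record leakage is asymptotically at most the Poisson accountant (Theorem 3.3). Some i.i.d. sources attain it.

**The sharp constant for independent batches.** If each fixed-size batch is drawn afresh, the same holds for every $b\ge1$, with an explicit remainder (Theorem 3.4).

**Reconstruction bounds for both samplers.** The pixel and perceptual bounds of Bourne and Allison carry over, asymptotically with no additional noise (Corollary 3.5).

## 2 Related Work

**Batch samplers.** Chua et al. (2024) show that Poisson accounting can substantially understate the privacy loss of shuffling. Proposition 6.1(iii) adapts their example. Lebeda et al. (2024) and Birrell et al. (2024) study independent fixed-size batches, whose worst-case add/remove sensitivity is doubled. Van Dijk and Ertan (2026) recover the Poisson constant for random allocation, where batch sizes vary, and explain why their reduction does not cover fixed-size shuffling.

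**Amplification by shuffling.** Our coarse estimates use the blanket and clone decompositions of Balle et al. (2019) and Feldman et al. (2021). The closest information bound is due to Su et al. (2025). For $n$ shuffled outputs of a fixed $\varepsilon_0$-locally private randomiser, they bound the conditional mutual information by $(e^{\varepsilon_0}-1)/(2n)+O(n^{-3/2})$. Gaussian noise has no finite $\varepsilon_0$.

Takagi and Liew (2026) go beyond pure local privacy, and Shvets (2026) gives exact asymptotics for fixed finite channels. Han and Niles-Weed (2024) bound the effect of changing one component of a permutation mixture, with a constant exponential in the channel's $\chi^2$ capacity. To our knowledge, no earlier result gives the Poisson constant for adaptive Gaussian batch sums of fixed size.

**Information-theoretic antecedents.** The quantity we control is a form of the average leave-one-out KL stability of Feldman and Steinke (2018), which Blanc (2023) applies to subsampling. Thudi et al. (2024) develop per-instance guarantees for Poisson-sampled DP-SGD. Cairney-Leeming et al. (2026) also convert information bounds into reconstruction bounds.

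## 3 Method

### 3.1 Setting and threat model

The dataset $X=(x_1,\dots,x_n)$ has $n=bT$ records, with $T\ge2$. Training runs for $E$ epochs of $T$ steps. After division by the standard deviation of the noise, step $t$ releases

$$
Y_t=\sum_{j\in B_t}g_t(x_j)+\xi_t,\qquad \xi_t\sim\mathcal N(0,I_p),\qquad \|g_t(x)\|^2\le s:=\sigma^{-2}.
$$

A *model* is any measurable choice of the maps $g_t$ as functions of the earlier releases. The initialisation is independent of the data, and we condition on it. We consider two samplers.

- **Reshuffling:** each epoch draws a fresh uniform partition of the records into $T$ ordered batches of size $b$.
- **Independent batches:** each step draws a fresh uniform subset of size $b$.

The adversary sees all releases $Y$ and the other records $X^{-i}$, but not the batches.

**Definition 3.1 (Leakage).** Set $\gamma_i:=I(x_i;Y\mid X^{-i})$, in nats, and $\bar\gamma:=\frac1n\sum_i\gamma_i$.

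For i.i.d. records, symmetry gives $\gamma_i=\bar\gamma$ for all $i$.

We write $\operatorname{avg}$ for a uniform average and $\varphi$ for the standard Gaussian density. We also set $L_z(y):=e^{\langle z,y\rangle-\|z\|^2/2}$, so that $\int L_zL_{z'}\varphi=e^{\langle z,z'\rangle}$. **Throughout, $O(u)$ denotes a quantity of magnitude at most $Ce^{Cs}u$, with $C$ an absolute constant.**

The Poisson accountant at sampling rate $q=1/T$ is

$$
\gamma_{\mathrm{Poi}}:=ET\,D_{\mathrm{KL}}\big((1-q)\mathcal N(0,1)+q\,\mathcal N(\sqrt s,1)\,\big\|\,\mathcal N(0,1)\big)=\frac{E}{2T}\big(e^s-1+O(T^{-1})\big). \tag{1}
$$

The expansion is checked in Appendix E.

**Lemma 3.2 (Leave-one-out chain).** Divide training into $r$ rounds with independent sampling randomness. Suppose that, for every dataset and every past, the law $P$ of a round satisfies $\operatorname{avg}_iD_{\mathrm{KL}}(P\|Q_i)\le\kappa$, where $Q_i$ does not depend on $x_i$. Then $\bar\gamma\le r\kappa$ for every joint law of the records.

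*Proof.* The chain rule splits $\gamma_i$ over rounds. Each term conditions on $X^{-i}$ and the past, so it is at most $\mathbb E\,D_{\mathrm{KL}}(P\|Q_i)$. Average over $i$. ∎

### 3.2 Leakage under fixed-size batches

**Theorem 3.3 (Reshuffling).** Let $N:=\min(b,T)$. For every model and every joint law of the records,

$$
\bar\gamma\le\frac{E}{2T}\Big(e^{s}-1+O(N^{-1/40})\Big).
$$

**Theorem 3.4 (Independent batches).** For every $b\ge1$, every model and every joint law of the records,

$$
\bar\gamma\le\frac{E}{2T}\Big(e^{s}-1+\frac{3e^{12s}}{T}\Big).
$$

For a small absolute $c>0$ and any fixed $s_0>0$, the remainder in Theorem 3.3 is negligible uniformly over $s_0\le s\le c\ln N$. The noise may thus tend to zero as the problem grows.

### 3.3 From leakage to distortion

**Corollary 3.5 (Reconstruction bound).** Let the records be i.i.d. on a finite set, and let $\Psi$ be a fixed representation in $\mathbb R^m$. Let $h$ be the differential entropy of $\Psi(x_i)$ after adding independent $\mathcal N(0,\tau^2I_m)$ dither. Let $\gamma^\star$ be the bound of Theorem 3.3 or 3.4, according to the sampler. Every reconstruction $\hat z$ from $(Y,X^{-i})$ satisfies

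$$
\mathbb E\|\Psi(x_i)-\hat z\|^2\ge\frac{m}{2\pi e}\,e^{2(h-\gamma^\star)/m}-m\tau^2 .
$$

For fixed $\sigma$, we have $\gamma^\star/\gamma_{\mathrm{Poi}}\to1$ as $b,T\to\infty$.

*Proof.* Bourne and Allison (2026) prove this inequality, with $\gamma_i$ in place of $\gamma^\star$, for an arbitrary training mechanism. Use $\gamma_i=\bar\gamma\le\gamma^\star$ and (1). ∎

The same substitution applies to their orthogonal-block and finite-sample bounds.

## 4 The accountant for independent batches

Under Poisson sampling, a record is compared with pure noise. Under fixed-size sampling, it is compared with the record that would have taken its place. For an individual record, the second $\chi^2$ divergence can reach $e^{4s}-1$. On average it cannot exceed the first.

**Lemma 4.1 (Gaussian $\chi^2$-information).** Let $g_1,\dots,g_T$ satisfy $\|g_j\|^2\le s$, in any dimension. Put $W_j:=L_{g_j}\varphi$ and $\bar W:=\operatorname{avg}_jW_j$. Then

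$$
\operatorname{avg}_j\int\frac{W_j^2}{\bar W}\le e^s .
$$

*Proof sketch.* The left side is at most $e^s\,\mathbb E[f/\mathcal Tf]$, where $\mathcal T$ is an Ornstein–Uhlenbeck operator. Positive semidefiniteness gives $\mathbb E[f/\mathcal Tf]\le1$, an argument that goes back to Friedland and Karlin (1975). Appendix A gives the proof and deduces Theorem 3.4. ∎

## 5 The accountant for reshuffling

Steps within a shuffled epoch are dependent, so we treat the whole epoch as one round. Replacing the target by a zero gradient is unsuitable. If all gradients are $\pm v$, a zero changes the parity of its batch sum, however large $b$ is. We instead replace the target by a copy of a uniformly chosen other record, and express this change as a reweighting of the noise.

### 5.1 Transfers

Fix one step, with gradients $g_1,\dots,g_n$ and empirical measure $\mu:=\operatorname{avg}_j\delta_{g_j}$. For a signed measure, $\|\cdot\|$ denotes the total mass of its absolute value.

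**Definition 5.1 (Transfer).** A *transfer* is a family $(\eta_j)_{j\le n}$ of finitely supported signed measures of total mass zero on the ball of radius $2\sqrt s$. Put $h_j:=\int L_{z-g_j}\,\eta_j(dz)$. The transfer has *effect* $\operatorname{avg}_j\eta_j$, *size* $\max_j\|\eta_j\|$, and *signal* $\operatorname{avg}_jh_j\in L^2(\varphi)$.

Reweighting the noise by $h_j$ acts on the release exactly as substituting $\eta_j$ for $g_j$. In a large batch these reweightings average to the signal.

**Lemma 5.2 (Transfers at the Poisson cost).** Suppose $\|g_j\|^2=s$ for all $j$, and let $0<\lambda\le1/4$. There are transfers $\eta^1,\dots,\eta^n$, measurable in the gradients, such that $\eta^i$ has effect $\delta_{g_i}-\mu$ and size $O(\lambda^{-3})$. Their signals $\bar h^i$ satisfy

$$
\operatorname{avg}_i\|\bar h^i\|^2\le e^s-1+O(\sqrt\lambda).
$$

*Proof sketch.* Suppose a gradient has a component of squared norm $u$ that it shares with many records. Converting those records into the target costs $e^{s-u}-1$. Exchanging the shared component costs at most $e^u-1$. The two costs sum to at most $e^s-1$. Appendix B makes this split for arbitrary gradients, using the spectrum of the kernel $e^{\langle g_j,g_l\rangle}$. ∎

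### 5.2 From one step to an epoch

A *rule* $\alpha$ assigns to each step $t$ and each past $y_{<t}$, measurably, a signed measure $\alpha_t$ on the ball of radius $2\sqrt s$. Put $\|\alpha\|:=\sup\|\alpha_t\|$. Record $j$ corresponds to the rule $\delta_j$, the point mass at $g_t(x_j)$.

Let $\mathcal P[\alpha^1,\dots,\alpha^n]$ be the signed measure with density

$$
\mathbb E_{B_1,\dots,B_T}\prod_{t=1}^T\Big(\varphi*\mathop{\ast}_{j\in B_t}\alpha^j_t\Big)(y_t).
$$

It is symmetric and multilinear in the rules, and its norm is at most $\prod_j\|\alpha^j\|$. The law of an epoch is $\mathcal P[\delta_1,\dots,\delta_n]$.

**Lemma 5.3 (Coarse estimates).** There are absolute constants $T_0,c_0>0$ such that the following hold when $T\ge T_0$ and $s\le c_0\ln T$. Put $\epsilon:=T^{-0.4}$.

(a) If $P,P'$ are the laws of an epoch on datasets differing in one record, then $P'(A)\le(1+\epsilon)P(A)+T^{-10}$ for every event $A$.

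(b) If the rules $\eta,\eta'$ always have total mass zero, then

$$
\|\mathcal P[\eta,\eta',\delta_3,\dots,\delta_n]\|\le T^{-0.9}\|\eta\|\|\eta'\|.
$$

*Proof sketch.* A clone decomposition expresses the first- and second-order perturbations through martingale averages. See Appendix C. ∎

*Proof sketch of Theorem 3.3.* Applying Lemma 5.2 at every step produces a martingale whose second moment, averaged over targets, is about $(e^s-1)/T$. Part (b) shows that this martingale represents the replacement of the target, up to a second-order error. Part (a) converts its second moment into a KL divergence, with the factor $1/2$. The full proof is in Appendix D. ∎

## 6 Sharpness and the role of the assumptions

**Proposition 6.1.**

(i) For either sampler, the supremum of $\gamma_i$ over models and i.i.d. sources is at least $\frac{E}{2T}\big(e^s-1-O(T^{-1/2})\big)$.

(ii) If one random partition is reused in every epoch, this supremum is at least $Es/2-\ln T$.

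(iii) For one shuffled epoch, there are a model and independent, non-identically distributed records with $\gamma_1=\frac1{8T}\big(e^{4s}-1+O(T^{-1/2})\big)$.

The proof is in Appendix E. Part (i) shows that the leading terms of both theorems are exact. By part (ii), reusing the permutation can increase leakage by a factor of order $T$ when $\sigma$ is fixed and $E\asymp T$. In part (iii), the ratio to $\gamma_{\mathrm{Poi}}$ tends to $(1+e^s+e^{2s}+e^{3s})/4$, which gives the figures in the introduction.

## 7 Conclusion

When all records come from one source, the largest per-record leakage under reshuffling agrees to first order with the Poisson accountant. Reconstruction bounds based on that leakage therefore extend to shuffled training.

**Limitations.** The remainder in Theorem 3.3 has an unoptimised constant and a small exponent, so it does not numerically certify runs with a few dozen steps per epoch. For reshuffling with bounded $b$, we obtain the order $E/T$ but not the sharp constant. The results do not give the Poisson $(\varepsilon,\delta)$ guarantee.

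**Future work.** The main open questions are whether reshuffling has the Poisson constant at $b=1$, and whether a useful numerical accountant exists at moderate $T$.

## Appendix A. Proofs for independent batches

### A.1 Proof of Lemma 4.1

Let $(\xi,\xi')$ be standard Gaussian vectors with cross-covariance $\frac12I$, and put $\mathcal Tu(y):=\mathbb E[u(\xi')\mid\xi=y]$. This operator is positive semidefinite on $L^2(\varphi)$, fixes constants, and satisfies $\mathcal TL_{2z}=L_z$.

Set $f:=\operatorname{avg}_jL_{2g_j}$, $\bar L:=\mathcal Tf=\operatorname{avg}_jL_{g_j}$ and $D:=f/\bar L$. These functions and their reciprocals grow at most exponentially, so all moments are finite. Then

$$
(\mathbb ED)^2\le\mathbb E\,\frac{f(\xi)f(\xi')}{\bar L(\xi)\bar L(\xi')}\le\mathbb E\,\frac{f(\xi)f(\xi')}{\bar L(\xi)^2}=\mathbb ED .
$$

The first inequality is positive semidefiniteness, applied to $D-\mathbb ED$. The second uses $2uv\le u^2+v^2$ and symmetry. Hence $\mathbb ED\le1$. Since $L_{g_j}^2\le e^sL_{2g_j}$, the lemma follows. ∎

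### A.2 Reduction to batches of size one

Take a uniform partition into $T$ batches. Let $J$ consist of one record, or of two records conditioned to lie in different batches. Complete $J$ to a set $S$ by choosing one record uniformly from each remaining batch. Let $\Omega$ specify $S$ and the batches of all records outside $S$.

Every partition compatible with $\Omega$ produces $S$ with the same probability $b^{-(T-|J|)}$. Given $\Omega$, the records of $S$ are therefore assigned to the steps by a uniform permutation. The other records contribute an offset determined by $\Omega$ and the past. Subtracting these offsets is a bijection of the releases that leaves a run with batch size one.

### A.3 Proof of Theorem 3.4

Generate a batch as the first batch of a uniform partition, and apply A.2 with $J=\{i\}$. Given $\Omega$, the release has density $\bar W=\operatorname{avg}_{j\in S}W_j$, up to its offset.

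Compare it with $\bar W_{-i}:=\operatorname{avg}_{j\in S\setminus\{i\}}W_j$, and let $Q_i$ be the mixture of these shifted densities over $\Omega$. It does not depend on $x_i$. If $i$ is uniform on $[n]$, then it is uniform on $S$ given $\Omega$. By joint convexity, it suffices to bound $\operatorname{avg}_{i\in S}D_{\mathrm{KL}}(\bar W\|\bar W_{-i})$.

Put $q=1/T$ and $p_i:=qW_i/\bar W$, so that $\bar W/\bar W_{-i}=(1-q)/(1-p_i)$. We have

$$
\ln\frac{1-q}{1-p_i}\le p_i-q+\frac{p_i^2-q^2}{2}+\frac{p_i}{3}\Big(\frac{p_i}{1-p_i}\Big)^2 .
$$

Under $\bar W$, the linear term has mean zero. By Lemma 4.1, the quadratic term averages to at most $q^2(e^s-1)/2$. The last term has mean

$$
\frac{q}{3(T-1)^2}\int W_i\Big(\frac{W_i}{\bar W_{-i}}\Big)^2\le\frac{q\,e^{12s}}{3(T-1)^2},
$$

by Jensen's inequality and $\int W_i^3/W_j^2=e^{3\|g_i-g_j\|^2}$. Apply Lemma 3.2 to the $ET$ steps, and use $2T/(3(T-1)^2)\le3/T$. ∎

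## Appendix B. Proof of Lemma 5.2

Put $a:=e^s$, and give $\mathbb R^n$ the inner product $\langle k,k'\rangle:=\operatorname{avg}_jk_jk'_j$. Write $\bar k:=\operatorname{avg}_jk_j$ and $[k]:=\operatorname{avg}_jk_j\delta_{g_j}$.

Let $d_i$ be $n$ times the $i$-th coordinate vector. Then $\langle d_i,k\rangle=k_i$, and $\operatorname{tr}A=\operatorname{avg}_i\langle d_i,Ad_i\rangle$ for every operator $A$.

Define

$$
\mathcal Lk:=\operatorname{avg}_jk_jL_{g_j},\qquad \mathcal L_0k:=\mathcal L(k-\bar k),\qquad G:=\mathcal L^*\mathcal L .
$$

The kernel of $G$ is $G_{jl}=e^{\langle g_j,g_l\rangle}\in[1/a,a]$, and $G_{jj}=a$. Since $\mathcal Lk$ has mean $\bar k$, we have $\langle k,Gk\rangle\ge\bar k^2$. Finally, set

$$
\rho_i(r):=\langle d_i,G^2(G+r)^{-1}d_i\rangle\in(0,a].
$$

**Step 1: Two elementary transfers.** For $K\in\mathbb R^n$ with $\bar K=1$, the *conversion* into record $i$ is

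$$
\eta_j=K_j(\delta_{g_i}-\delta_{g_j}).
$$

Its effect is $\delta_{g_i}-[K]$, and its signal is $A_i=\operatorname{avg}_jK_jL_{g_i-g_j}-1$. If $K_j=G_{ij}c_j$, then $\|A_i\|^2=a\langle c,Gc\rangle-1$.

For any $k\in\mathbb R^n$, the *exchange* $\mathsf X(k)$ is

$$
\eta_j=\operatorname{avg}_l\,(k_l-k_j)(\delta_{g_j+g_l}-\delta_{g_j}).
$$

The atoms at $g_j+g_l$ cancel on averaging over $j$, so its effect is $[k]-\bar k\mu$. Its signal is $\mathcal L_0k$, and its size is at most $4\|k\|_\infty$.

**Step 2: Choice of conversion weights.** For each $i$, take

$$
c:=\frac{(G+a\lambda)^{-1}Gd_i}{\rho_i(a\lambda)},\qquad K^i_j:=G_{ij}c_j .
$$

Then $\bar K^i=1$ and $\langle c,(G+a\lambda)c\rangle=1/\rho_i(a\lambda)$. Since $\|K^i\|^2\le a^2\|c\|^2$,

$$
\|A_i\|^2+\lambda\|K^i\|^2\le\frac{a}{\rho_i(a\lambda)}-1. \tag{2}
$$

Cauchy–Schwarz gives

$$
\rho_i(a\lambda)\ge\frac{\langle Gd_i,\mathbf 1\rangle^2}{\langle\mathbf 1,(G+a\lambda)\mathbf 1\rangle}\ge\frac1{2a^3}. \tag{3}
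$$

Also $0\preceq G(G+a\lambda)^{-1}\preceq G/(a\lambda)$, so the kernel of $G(G+a\lambda)^{-1}$ is bounded by $1/\lambda$. Thus $\|K^i\|_\infty=O(\lambda^{-1})$.

Let $\mathsf Z_i$ be the conversion with weights $K^i$ plus the exchange $\mathsf X(K^i)$. It has effect $\delta_{g_i}-\mu$ and size $O(\lambda^{-1})$. By (2) and (3), its signal $Z_i=A_i+\mathcal L_0K^i$ has norm $O(\lambda^{-1/2})$.

**Step 3: Combining the transfers.** Put $\mathsf Z(k):=\operatorname{avg}_jk_j\mathsf Z_j$, with signal $\mathcal Zk:=\operatorname{avg}_jk_jZ_j$. This transfer has the same effect as $\mathsf X(k)$. Define a positive semidefinite operator $M$ by

$$
\langle k,Mk\rangle:=\min_u\ \|\mathcal Z(k-u)+\mathcal L_0u\|^2+\lambda^2\|u\|^2 .
$$

Let $u$ be the minimiser for $k=d_i$, and set

$$
\eta^i:=\mathsf Z(d_i-u)+\mathsf X(u).
$$

Its effect is $\delta_{g_i}-\mu$, and $\operatorname{avg}_i\|\bar h^i\|^2\le\operatorname{tr}M$. All weights are continuous in the gradients.

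Comparison with $u=0$ gives $\|\bar h^i\|=O(\lambda^{-1/2})$ and $\|u\|=O(\lambda^{-3/2})$. Stationarity gives

$$
u_j=\lambda^{-2}\langle Z_j-\mathcal L_0d_j,\bar h^i\rangle=O(\lambda^{-3}).
$$

The size of $\eta^i$ is therefore $O\big((1+\|u\|)\lambda^{-1}+\|u\|_\infty\big)=O(\lambda^{-3})$.

It remains to bound $\operatorname{tr}M$. With $f(v):=v^2/(v+\lambda)$, we use the decomposition

$$
\operatorname{tr}M=\operatorname{tr}f(M)+\operatorname{tr}\lambda M(M+\lambda)^{-1}. \tag{4}
$$

**Step 4: The first term of (4).** Taking $u=k$ in the definition of $M$ shows that $M\preceq G_0+\lambda^2$, where $G_0:=\mathcal L_0^*\mathcal L_0$. The function $f$ is increasing and convex, with $f'(v)\le2v/\lambda$. Comparing ordered eigenvalues gives

$$
\operatorname{tr}f(M)\le\operatorname{tr}f(G_0)+2\lambda\operatorname{tr}M .
$$

The operator $G_0$ is the compression of $G$ to $\mathbf 1^\perp$. Apply Jensen's inequality in the orthonormal basis formed by $\mathbf 1$ and the eigenvectors of $G_0$ in $\mathbf 1^\perp$:

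$$
\operatorname{tr}f(G)\ge\operatorname{tr}f(G_0)+f(\langle\mathbf 1,G\mathbf 1\rangle)\ge\operatorname{tr}f(G_0)+1-\lambda .
$$

Since $\operatorname{tr}f(G)=\operatorname{avg}_i\rho_i(\lambda)$, we obtain

$$
\operatorname{tr}f(M)\le\operatorname{avg}_i\rho_i(\lambda)-1+\lambda+2\lambda\operatorname{tr}M. \tag{5}
$$

**Step 5: A positivity estimate.** For every $r>0$,

$$
\operatorname{avg}_i\,(1-\rho_i(r))_+\le r. \tag{6}
$$

This plays the role of Talagrand's (2003) positivity principle for overlaps. To prove it, suppose $S:=\{i:\rho_i(r)<1\}$ has density $\pi>0$, and put $k:=\operatorname{avg}_{i\in S}d_i$. Then $\bar k=1$ and $\|k\|^2=1/\pi$. Convexity and $v^2/(v+r)\ge v-r$ give

$$
\operatorname{avg}_{i\in S}\rho_i(r)\ge\langle k,Gk\rangle-r\|k\|^2\ge1-r/\pi,
$$

which is (6).

**Step 6: Comparing $\rho_i(a\lambda)$ with $\rho_i(\lambda)$.** Let $\nu$ place mass $v\langle d_i,e\rangle^2$ at the eigenvalue $v$ of each vector $e$ in an orthonormal eigenbasis of $G$. It has total mass $a$, and $\rho_i(r)=\int\frac{v}{v+r}\,d\nu$. Put

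$$
\theta:=\frac v{v+\lambda},\qquad \omega:=\frac v{v+\sqrt\lambda},\qquad \phi(\theta):=\frac{\theta}{a-(a-1)\theta}=\frac v{v+a\lambda}.
$$

The function $\phi$ is convex and $a$-Lipschitz on $[0,1]$, with $\phi(1)=1$.

The measure $\omega\nu$ has mass $\rho_i(\sqrt\lambda)$, and $\omega(1-\theta)\le\sqrt\lambda$. By scaling it down, or adding mass from $(1-\omega)\nu$, we obtain a measure $\nu_1\le\nu$ of mass one with

$$
\int(1-\theta)\,d\nu_1\le e_i:=a\sqrt\lambda+(1-\rho_i(\sqrt\lambda))_+ .
$$

Let $\bar\theta$ be the mean of $\theta$ under $(\nu-\nu_1)/(a-1)$, and put $D:=a-(a-1)\bar\theta\in[1,a]$. Then

$$
\rho_i(\lambda)\le1+(a-1)\bar\theta=a+1-D .
$$

Jensen's inequality gives

$$
\rho_i(a\lambda)\ge1-ae_i+(a-1)\phi(\bar\theta)=\frac aD-ae_i .
$$

With (3), these imply $a/\rho_i(a\lambda)\le D+2a^5e_i\le a+1-\rho_i(\lambda)+2a^5e_i$. Averaging and using (6),

$$
\operatorname{avg}_i\Big(\frac a{\rho_i(a\lambda)}-1\Big)\le a-\operatorname{avg}_i\rho_i(\lambda)+O(\sqrt\lambda). \tag{7}
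$$

**Step 7: The second term of (4).** Diagonalising $M$ shows that

$$
\langle d_i,\lambda M(M+\lambda)^{-1}d_i\rangle=\min_k\ \langle d_i-k,M(d_i-k)\rangle+\lambda\|k\|^2 .
$$

Take $k=K^i$, and take $u=-K^i$ in the definition of $M$. Since $Z_i-\mathcal L_0K^i=A_i$, the minimum is at most $\|A_i\|^2+(\lambda^2+\lambda)\|K^i\|^2$. By (2) and (7),

$$
\operatorname{tr}\lambda M(M+\lambda)^{-1}\le a-\operatorname{avg}_i\rho_i(\lambda)+O(\sqrt\lambda).
$$

Adding (5) cancels $\operatorname{avg}_i\rho_i(\lambda)$ and leaves $(1-2\lambda)\operatorname{tr}M\le a-1+O(\sqrt\lambda)$. Since $\lambda\le1/4$, the lemma follows. ∎

## Appendix C. Proof of Lemma 5.3

Choose $c_0$ small and $T_0$ large enough that each factor $O(1)$ below is at most $T^{0.01}$. In (b), normalise $\|\eta\|=\|\eta'\|=1$. Call the differing record in (a), or the two signed rules in (b), *special*.

**Step 1: Batch size one.** In (b), the special rules share a batch with probability at most $1/T$. That event contributes at most $1/T$ to the norm. Otherwise, and always in (a), apply A.2. Both estimates are preserved under mixing over $\Omega$, so we may take $b=1$.

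**Step 2: Clones.** Put $\beta:=T^{-0.05}$. Given the past, let $\mathcal G_t$ be the set on which $L_{g_t(x_j)}\ge2\beta$ for every non-special $j$. A Gaussian tail bound gives

$$
\varphi(\mathcal G_t^c)\le T\exp\Big(-\frac{(0.05\ln T-\ln2-s/2)^2}{2s}\Big)\le T^{-30}.
$$

Let $w_t$ be $\varphi$ conditioned on $\mathcal G_t$. The output density of each non-special record is at least $\beta w_t$. We may therefore declare each such record a *clone*, independently with probability $\beta$. A clone outputs from $w_t$, and a non-clone outputs from its normalised residual density.

For a special rule $\alpha$ of total mass $m\in\{0,1\}$, write $\varphi*\alpha_t=F\varphi$ and put

$$
f_t:=\varphi(\mathcal G_t)F-\int_{\mathcal G_t}F\varphi .
$$

We have $\|F\|_{L^{200}(\varphi)}=O(1)$. Hence $f_t$ has mean zero and $L^{200}$ norm $O(1)$ under $w_t$. Moreover,

$$
\|F\varphi-(m+f_t)w_t\|_1\le2\int_{\mathcal G_t^c}|F|\varphi=O(T^{-15}).
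$$

Replacing each special output density by $(m+f_t)w_t$ thus changes $\mathcal P$ by $O(T^{-15})$ in norm.

Condition on the set of clones and on the positions of the non-special non-clones. Let $k$ be the number of clones and $S$ the set of remaining steps. Let $P^*$ be the law in which every step in $S$ uses $w_t$. Under $P^*$, the variables $f_t(Y_t)$, $t\in S$, are martingale differences.

**Step 3: Part (b).** The conditional density with respect to $P^*$ is

$$
\frac{\big(\sum_{t\in S}f_t\big)\big(\sum_{t\in S}f'_t\big)-\sum_{t\in S}f_tf'_t}{(k+2)(k+1)} .
$$

By Cauchy–Schwarz and orthogonality, its $L^1$ norm is $O(1/(k+1))$. Since $k\sim\mathrm{Bin}(T-2,\beta)$, we have $\mathbb E[1/(k+1)]\le1/((T-1)\beta)$. The total is $T^{-1}+O(T^{-0.95})\le T^{-0.9}$.

**Step 4: Part (a).** The two conditional densities are $1+U$ and $1+U'$, where $U=(k+1)^{-1}\sum_{t\in S}f_t$ and $U'$ is defined likewise. Except with probability $T^{-12}$, we have $k\ge\beta T/2$.

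In that case, Burkholder's inequality shows that $\bar U:=|U'|+2|U|$ has $L^{200}$ norm $O(T^{-0.475})\le T^{-0.46}$. Therefore

$$
\mathbb E^*\big[(1+U')-(1+\epsilon)(1+U)\big]_+\le\mathbb E^*(\bar U-\epsilon)_+\le\frac{\mathbb E^*\bar U^{200}}{\epsilon^{199}}\le T^{-12}.
$$

The accumulated errors are at most $T^{-10}$. ∎

## Appendix D. Proof of Theorem 3.3

Fix a dataset and the releases of earlier epochs. Let $P$ be the law of the next epoch. Let $Q_i$ be its law when $x_i$ is replaced by a uniformly chosen record of $X^{-i}$. By Lemma 3.2, it suffices to show that

$$
\operatorname{avg}_iD_{\mathrm{KL}}(P\|Q_i)\le\frac{e^s-1+O(N^{-1/40})}{2T}. \tag{8}
$$

Revealing the batches and the replacement gives $D_{\mathrm{KL}}(P\|Q_i)\le2s$. This proves (8) if $T$ is bounded or $s\ge c\ln T$, for any absolute $c>0$. We may therefore assume that Lemma 5.3 applies with both $T$ and $T-1$ batches.

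We may also assume $\|g_t(x)\|^2=s$. To arrange this, append a coordinate that makes up the missing norm and carries its own noise. Discarding that coordinate can only decrease the divergence.

Set $\lambda:=N^{-1/20}/4$. Applying Lemma 5.2 to the gradients at each step defines rules $\eta^i_j$ and functions $h^i_{t,j}$, all determined by the past.

**Step 1: Representing the replacement.** Define

$$
H_i:=\frac1n\sum_{t=1}^T\sum_{j\in B_t}h^i_{t,j}(\xi_t).
$$

Write $\delta_{-j}$ for the list of all record rules except $j$, and similarly $\delta_{-ij}$. Since $h^i_{t,j}(\xi)\varphi(\xi)=(\varphi*\eta^i_{t,j})(\xi+g_t(x_j))$, every bounded function $V$ of the releases satisfies

$$
\mathbb E[VH_i]=\operatorname{avg}_j\int V\,d\mathcal P[\eta^i_j,\delta_{-j}].
$$

For $j\ne i$, multilinearity gives

$$
\mathcal P[\eta^i_j,\delta_{-j}]-\mathcal P[\eta^i_j,\delta_{-i}]=\mathcal P[\eta^i_j,\delta_i-\delta_j,\delta_{-ij}].
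$$

By Lemma 5.3(b), this difference has norm $O(\lambda^{-3}T^{-0.9})$. The effect of the transfer gives

$$
\operatorname{avg}_j\mathcal P[\eta^i_j,\delta_{-i}]=\mathcal P[\delta_i-\mu,\delta_{-i}]=\tfrac{n-1}{n}(P-Q_i).
$$

Hence

$$
\int V\,d(P-Q_i)=\tfrac n{n-1}\,\mathbb E[VH_i]+O\big(\|V\|_\infty\lambda^{-3}T^{-0.9}\big). \tag{9}
$$

**Step 2: The second moment.** Given the partition and the past, each $h^i_{t,j}(\xi_t)$ has mean zero. Put

$$
\Gamma_t(j,l):=\operatorname{avg}_i\langle h^i_{t,j},h^i_{t,l}\rangle_{L^2(\varphi)}.
$$

This is a function of $Y_{<t}$ and is $O(\lambda^{-6})$. Orthogonality across steps gives

$$
\operatorname{avg}_i\mathbb EH_i^2=\frac1{T^2}\sum_t\mathbb E\operatorname{avg}_{j,l\in B_t}\Gamma_t(j,l).
$$

We next remove the restriction to $B_t$. Given $B_t=B$, the releases $Y_{<t}$ begin a shuffled epoch with $T-1$ batches on the records outside $B$. By Lemma 5.3(a), exchanging one member of $B$ changes their law by $O(\epsilon)$ in total variation.

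For $b\ge2$ and $j\ne l$, at most two exchanges turn a uniform $B$ into a uniform set containing $j$ and $l$. Conditioning on $j,l\in B_t$ therefore changes the law of $Y_{<t}$ by $O(\epsilon)$. Diagonal pairs have total weight $1/b$. Thus, for every $b\ge1$,

$$
\mathbb E\operatorname{avg}_{j,l\in B_t}\Gamma_t(j,l)=\mathbb E\operatorname{avg}_{j,l\in[n]}\Gamma_t(j,l)+O\big(\lambda^{-6}(b^{-1}+\epsilon)\big).
$$

The average on the right is the mean squared signal bounded in Lemma 5.2. Consequently,

$$
\operatorname{avg}_i\mathbb EH_i^2\le\frac1T\Big(e^s-1+O\big(\sqrt\lambda+\lambda^{-6}N^{-0.4}\big)\Big). \tag{10}
$$

**Step 3: From the second moment to KL.** Put $R:=dQ_i/dP$. Since $Q_i$ is a mixture of neighbours of $P$, Lemma 5.3(a) holds between them in both directions. Applying it to $\{R>1+2\epsilon\}$ and $\{R<1-2\epsilon\}$ gives

$$
P(|R-1|>2\epsilon)\le2T^{-10}/\epsilon .
$$

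Let $t$ be the step containing record $i$. Then $R$ is the conditional expectation, given the releases, of $\operatorname{avg}_{k\ne i}L_{g_t(x_k)-g_t(x_i)}(\xi_t)$. Jensen's inequality gives $\mathbb E[R^2+R^{-2}]=O(1)$.

Let $V$ be $1-R$ clipped to $[-2\epsilon,2\epsilon]$. On $\{|R-1|\le2\epsilon\}$ we have $R-1-\ln R\le(\frac12+2\epsilon)V^2$. Elsewhere, use $R-1-\ln R\le R+R^{-1}$ and Cauchy–Schwarz. This gives

$$
D_{\mathrm{KL}}(P\|Q_i)=\mathbb E[R-1-\ln R]\le\big(\tfrac12+2\epsilon\big)\mathbb EV^2+O(T^{-4}). \tag{11}
$$

Finally, $\mathbb EV^2\le\mathbb E[V(1-R)]=\int V\,d(P-Q_i)$. Using (9) and $2uv\le u^2+v^2$,

$$
\mathbb EV^2\le\big(\tfrac n{n-1}\big)^2\,\mathbb EH_i^2+O(\lambda^{-3}T^{-1.3}). \tag{12}
$$

Combining (10)–(12) bounds the left side of (8) by

$$
\frac1{2T}\Big(e^s-1+O\big(\sqrt\lambda+\lambda^{-6}N^{-0.4}+\lambda^{-3}T^{-0.3}\big)\Big).
$$

With our choice of $\lambda$, the remainder is $O(N^{-1/40})$. ∎

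## Appendix E. Proof of Proposition 6.1

For $u\ge-1$, we have $|(1+u)\ln(1+u)-u-u^2/2|\le|u|^3/2$. Hence every $Z\ge0$ of mean one satisfies

$$
\big|\mathbb E[Z\ln Z]-\tfrac12\operatorname{Var}Z\big|\le\tfrac12\mathbb E|Z-1|^3. \tag{13}
$$

Taking $Z=1+q(L_{\sqrt s}-1)$ proves (1). If $Z$ is the mean of $T$ independent copies of $L_{\sqrt s}$ or of $L_{2\sqrt s}$, the right side of (13) is $O(T^{-3/2})$ by Rosenthal's inequality.

**Parts (i) and (ii).** Let the source be uniform on $[m]$, and take $g_t(x)=\sqrt s\,e_x\in\mathbb R^m$, which arises from a linear loss. Let $Y^{(x)}$ collect coordinate $x$ of all releases. Let $\Lambda$ be the likelihood ratio of $Y^{(x)}$, when exactly one record equals $x$, against pure noise. Write $\mathbb E_0$ for expectation under pure noise, and put $D:=\mathbb E_0[\Lambda\ln\Lambda]$.

Independence gives $\gamma_i=I(x_i;Y,X^{-i})$. Apply the Donsker–Varadhan inequality with the test function $\mathbf 1\{x\notin X^{-i}\}\ln\Lambda(Y^{(x)})$. Under the joint law, its mean is $(1-1/m)^{n-1}D$.

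For an independent copy $x'$ of $x_i$, the exponential of the test function has conditional mean one unless $x'=x_i$. Hence

$$
\gamma_i\ge(1-1/m)^{n-1}D-\ln\big(1+\mathbb E_0\Lambda^2/m\big)\longrightarrow D\qquad(m\to\infty).
$$

It remains to evaluate $D$ for each sampler.

- For independent batches, $D=\gamma_{\mathrm{Poi}}$, and (1) applies.
- For reshuffling, $D=E\,\mathbb E[Z\ln Z]$, where $Z$ is the mean of $T$ independent copies of $L_{\sqrt s}$. Now (13) gives (i).
- For a reused partition, $\Lambda$ is at least $1/T$ times the likelihood ratio for the true batch. Thus $D\ge Es/2-\ln T$, which gives (ii).

**Part (iii).** Take $g_t(x)=\sqrt s\,x$. Let $x_2=\dots=x_n=-1$, and let $x_1$ be uniform on $\{\pm1\}$. Add $b\sqrt s$ to every release.

If $x_1=-1$, the result is pure noise. If $x_1=1$, its likelihood ratio $Z$ against pure noise is the mean of $T$ independent copies of $L_{2\sqrt s}$. By (13),

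$$
\gamma_1=\mathbb E_0\Big[\tfrac12Z\ln Z-\tfrac{1+Z}2\ln\tfrac{1+Z}2\Big]=\tfrac18\operatorname{Var}Z+O(T^{-3/2}).
$$

Since $\operatorname{Var}Z=(e^{4s}-1)/T$, this proves (iii). ∎
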